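# Sharp Limits of the Tutte-Like Flow Theorem for Time-Dependent Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how far the Tutte-like theorem of Kaushik and Aigerman extends to Laplacian weights that vary in time. Their theorem says that on a spherical mesh with one source and one sink, the rotated gradient of a discrete harmonic function has an injective flow. We treat the unit-length field for all positive weights, and the unnormalized field as long as adjacent vertices have distinct values. On every such mesh, a concave modulus of continuity $\omega$ for the weights guarantees injectivity if and only if $\int_0^1 d\tau/\omega(\tau)=\infty$. Thus Lipschitz weights are safe, while a single Hölder weight of any exponent below 1 can merge two trajectories, although the combinatorial injectivity rules hold at every instant. For unit-length fields, Hölder weights can even flatten an open region onto an edge.

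Injectivity does not bring accuracy with it. For $C^\alpha$ weights with $1\le\alpha<2$ (Lipschitz if $\alpha=1$), the worst-case modulus of continuity of the flow has order $(\log 1/d)^{-2/(2-\alpha)}$. The best worst-case error of any advection method that reads the weights $N$ times has order $(\log N)^{-2/(2-\alpha)}$. The constants depend on the mesh and on the class of weights.

## 1 Introduction

This paper asks how irregularly the weights of a mesh Laplacian may change in time before the flow they define breaks down.

Kaushik and Aigerman [KA26] proved that any positive weights on a spherical mesh define an injective flow along the level sets of a harmonic function. They advect points in it without discretization error, and they obtain time-dependent flows by switching the weights finitely many times. The natural next step, suggested by continuous-time models [CRBD18], is to let the weights follow a path $w(t)$.

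Two analogies suggest that this is harmless. Every continuous path of positive weights gives a continuous path of Tutte embeddings [FG99]. Moreover, uniqueness in the Picard–Lindelöf theorem needs regularity only in space. We show that both analogies fail, and we find the exact point of failure.

- **Theorem 1.** Injectivity is guaranteed precisely when the modulus of continuity of the weights satisfies Osgood's condition *in time*. The counterexamples exist on every spherical mesh and change one weight by an arbitrarily small amount.
- **Theorem 2.** For unit-length fields and any non-Osgood modulus, the flow can send an open set into an edge.
- **Theorem 3.** For Lipschitz weights, two points at distance $d$ can end at a distance of order $1/\log^2(1/d)$, and no farther. We find the sharp modulus for every regularity up to a Lipschitz derivative, where it becomes $\sqrt d$.
- **Theorem 4.** For Lipschitz weights, advecting one point to accuracy $\epsilon$ takes $\exp(\Theta(\epsilon^{-1/2}))$ readings of the weights in the worst case. The lower bound covers adaptive and randomized methods. The switched flows of [KA26] attain it.

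For comparison, Euler's method needs $O(1/\epsilon)$ steps for a field that is Lipschitz in space and time.

The main mechanism is a resonance. A piecewise-constant field does not slow down near a vortex, so a point at distance $r$ circles it in time of order $r$. Every high frequency in the weights is therefore the frequency of some orbit.

## 2 Related Works

**Injective flows on meshes.** Campen et al. [CSZ16] gave combinatorial rules for injectivity of face-based fields. The closest work to ours, [KA26], verifies these rules for harmonic functions using the index theory of [GGT06]. It considers constant weights and finite switching. We know of no earlier injectivity threshold or accuracy bound for continuously varying weights. Our Lemma 1 is the standard non-degeneracy argument behind Tutte's theorem [Tut63, GGT06], included for completeness.

**Discontinuous vector fields.** Classical uniqueness criteria use transversal crossing or bounded directional variation [Fil88, Bre88]. These hypotheses fail at a vortex. The theories of BV fields [Amb04] and of autonomous planar fields [ABC14] concern densities and almost every trajectory, whereas injectivity concerns all trajectories. Osgood's criterion [Osg98], and recent work on its sharpness [CK26], concern regularity in space.

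**Regularity in time.** Lipschitz dependence on time can give uniqueness for scalar equations with nonvanishing right-hand side [CP09]. We borrow two ideas from the work of Colombini, De Giorgi and Spagnolo on wave equations [CDS79]: regularizing a coefficient at the time scale of the solution, and building counterexamples by resonance. An Osgood condition in time is also sharp for backward parabolic uniqueness [DP05]. Stability under smooth forcing, and instability under rough forcing, are known for the Fermi–Ulam model [LL91, Zha98] and for superlinear oscillators [ST26]. Those results concern different equations over infinite time.

## 3 Problem Setting and Goal

### 3.1 Preliminaries

Let $\mathcal M$ be an oriented simplicial mesh of sphere topology with non-degenerate triangles and geodesic distance $\operatorname{dist}$. Its graph $G$ is planar and 3-connected. Fix two vertices $s,s'$, called the *poles*. Positive symmetric weights $w$ determine a piecewise-linear function $z=z(w)$ by
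$$z_s=1,\qquad z_{s'}=-1,\qquad \sum_{j\sim i}w_{ij}(z_j-z_i)=0\quad(i\ne s,s').$$
It depends smoothly on $w$. An edge $(i,j)$ is *level* if $z_i=z_j$. All lemmas are proved in Appendix A.

**Lemma 1 (sign pattern).** *Away from the poles, $|z|<1$. The function $z$ is constant on no triangle. Around any vertex other than a pole, the higher neighbors form one nonempty cyclic interval, and so do the lower neighbors.*

Let $R$ denote rotation by $90^\circ$. We consider two fields on the triangles $T$:
$$u_T=\frac{R\nabla_Tz}{|\nabla_Tz|}\quad\text{(unit-length)},\qquad\qquad u_T=R\nabla_Tz\quad\text{(unnormalized)}.$$
The experiments of [KA26] use the first, and their theorem is stated for the second.

For the unit-length field, all positive weights are called *admissible*. For the unnormalized field we also require, as [KA26] does, that no edge be level. By Lemma 1, the two vertices opposite a level edge lie on opposite sides of its level. Hence the two unit vectors adjacent to that edge coincide. Our results hold for both fields unless stated otherwise.

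The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the mesh, the poles and the class of weights.

### 3.2 Time-Dependent Flows

A path $w(t)$, $t\in[0,1]$, of admissible weights gives functions $z(t)$ and fields $u(t)$.

**Definition 1.** A *trajectory* is a Lipschitz curve $p$ such that, for almost every $t$, either $p(t)$ is a pole or $\dot p(t)=u_T(t)$ for some closed triangle $T\ni p(t)$. The flow is *injective* if exactly one trajectory passes through each point at each time. In that case $\Phi_{t,t'}$ denotes the map $p(t)\mapsto p(t')$.

**Definition 2.** A *modulus* is a continuous, increasing, concave function $\omega$ with $\omega(0)=0$. It is *Osgood* if $\int_0^1d\tau/\omega(\tau)=\infty$. A path *has modulus* $\omega$ if $|w(t)-w(t')|\le\omega(|t-t'|)$ in the maximum norm.

Lipschitz and log-Lipschitz moduli are Osgood, and $\tau^\beta$ with $0<\beta<1$ is not. Our goal is to find which moduli guarantee injectivity, and how accurately the flow can then be computed.

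## 4 Injectivity under Time-Dependent Weights

We first build coordinates that straighten the field (Section 4.1). We then show how one weight can steer a trajectory (Section 4.2). These tools give the two halves of the threshold (Section 4.3). Section 4.4 gives a second counterexample, located away from the poles.

### 4.1 Straightening the Field

**Lemma 2 (flow boxes).** *Let $z^*$ come from admissible weights, and let $x$ be any point other than a pole. There are neighborhoods $U$ of $x$ and $\mathcal O$ of $z^*$, and a Lipschitz function $\varphi$ on $U$ with $\varphi(x)=0$, with the following properties.*

*(a) While a trajectory $p$ lies in $U$ and $z(t)\in\mathcal O$, we have $\frac d{dt}\varphi(p)\ge c$ almost everywhere.*

*(b) Each half $U^\pm=\{\pm\varphi\ge0\}$ has uniformly bi-Lipschitz charts $\Psi_z:U^\pm\to\mathbb R^2$, for $z\in\mathcal O$, that carry the field of $z$ to the constant field $(1,0)$. The charts are affine on finitely many fixed sectors, with coefficients smooth in $z$.*

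**Lemma 3 (existence).** *For a continuous admissible path, some trajectory passes through each point at each time. Uniform limits of trajectories are trajectories.*

We will need a version of Osgood's lemma in which the modulus acts on time.

**Lemma 4.** *Let $\omega$ be Osgood. Suppose $D\ge0$ is continuous on a compact interval and, for all $t,t'$ in it,*
$$|D(t')-D(t)|\le C\big(|t'-t|+D(t)\big)\,\omega(|t'-t|).\tag{1}$$
*If $D$ has a zero, then $D\equiv0$.*

### 4.2 Steering with One Weight

Write $h=1-z$. Fix admissible weights $w^0$, and let $h^0$ be the corresponding function.

**Lemma 5 (available perturbations).**

*(a) Let $i\ne s'$ be a neighbor of $s$. There is a piecewise-linear function $g$ with $g_s=0$ such that, for small $|\lambda|$, the function $h=h^0+\lambda g$ is obtained by changing only $w_{si}$, smoothly in $\lambda$. The ratio $k=g/h^0$ is not constant on the neighbors of $s$.*

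*(b) The map from positive weights to the values of $z$ at the non-pole vertices is a submersion.*

*(c) Some positive weights make an edge level.*

We call the $m$ edges at $s$ *spokes*, and number them modulo $m$ in the direction of the flow. Let $v_j$ be the vector along spoke $j$, and let $h_j>0$ and $k_j$ be the values of $h$ and $k$ at its far end. Triangle $j$ consists of points $av_j+bv_{j+1}$. There the field has the form
$$\dot a=-A_j,\qquad \dot b=B_j,\qquad\text{with}\quad A_jh_j=B_jh_{j+1}=:F_j.\tag{2}$$
The coefficients $A_j,B_j$ are positive smooth functions of $z$. For constant weights, a point on the level $h=r$ crosses triangle $j$ in time $r/F_j$.

Near $s$, the function $k$ is constant on rays from $s$. A *profile* is a function $\ell$ that is constant on these rays, smooth in the angle, constant on an angular neighborhood of each spoke, and zero near spoke 0.

**Lemma 6 (one steered turn).** *Fix a profile $\ell$. For all small $\varepsilon,r>0$ there are a smooth function $\lambda(t)$, on an interval of length $\asymp r$, and a trajectory $p$ for $h^0+\lambda(t)g$, such that $\lambda(t)=\varepsilon\ell(p(t))$. The trajectory starts on spoke 0 at $h^0=r$ and returns to it after one turn at $h^0=r'$, where*
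$$\log\frac{r'}r=\oint\frac{\varepsilon k\,d\ell}{1+\varepsilon\ell k}.\tag{3}$$
*Moreover, $|\lambda^{(i)}|\le C\varepsilon r^{-i}$ for $i=0,1,2$, and $\lambda$ is constant within time $c_0r$ of each spoke crossing, for some fixed $c_0>0$.*

We design $\lambda$ by following one trajectory, but afterwards it is simply a function of time.

### 4.3 The Injectivity Threshold

**Theorem 1.** *Fix a spherical mesh, two poles and a modulus $\omega$.*

*(i) If $\omega$ is Osgood, every admissible path with modulus $\omega$ has an injective flow, and the maps $\Phi_{t,t'}$ are homeomorphisms.*

*(ii) If $\omega$ is not Osgood, then arbitrarily close to any admissible $w^0$ there is an admissible path with modulus $\omega$ for which two distinct trajectories merge. The path differs from $w^0$ on one edge only.*

*Proof of (i).* Suppose that trajectories $p,q$ meet at a point $x$ at time $t_0$.

First let $x$ not be a pole. By Lemma 2(a), both trajectories lie in $U^+$ for a short time after $t_0$. Set
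$$D(t)=|\Psi_{z(t)}(p(t))-\Psi_{z(t)}(q(t))|,$$
and compare two times $t,t'$ with $\tau=|t'-t|$. In the frozen chart $\Psi_{z(t)}$, both trajectories have velocity $(1,0)+O(\omega(\tau))$ between these times. So their difference changes by $O(\tau\omega(\tau))$.

The map $\Psi_{z(t')}-\Psi_{z(t)}$ has Lipschitz constant $O(\omega(\tau))$. Changing charts at time $t'$ therefore costs $O((D(t)+\tau)\omega(\tau))$. This proves (1), and Lemma 4 gives $D\equiv0$. The same argument in $U^-$ applies before $t_0$.

Now let $x=s$; the case of $s'$ is symmetric. Set $D(t)=h(t)(p(t))$, which is comparable to $\operatorname{dist}(p(t),s)$. The field $u(t)$ is tangent to the level sets of $h(t)$. Hence the frozen function $h(t)$ changes along $p$ at rate $O(\omega(\tau))$ between $t$ and $t'$. Also $|h(t')-h(t)|\le C\omega(\tau)\operatorname{dist}(\cdot,s)$. So (1) holds again, and $p$ stays at $s$. The same is true of $q$.

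The set of times with $p=q$ is thus open and closed, which gives uniqueness. Lemma 3 gives existence. Together with the Arzelà–Ascoli theorem, it also shows that $\Phi_{t,t'}$ and its inverse $\Phi_{t',t}$ are continuous. ∎

*Proof of (ii).* By Lemma 5(a), $k$ is strictly monotone in the angle across some triangle at $s$. A bump $\ell$ of the appropriate sign in this triangle is a profile with $\oint k\,d\ell=-\oint\ell\,dk<0$. By (3), $r'\le(1-c\varepsilon)r$ for small $\varepsilon$.

Concatenate turns from Lemma 6. Turn $n$ starts at level $r_n$ and uses $\varepsilon_n=\kappa\,\omega(r_n)$, where $\kappa>0$ is small. Then
$$r_n-r_{n+1}\ge c\kappa\,r_n\,\omega(r_n),$$
so $r_n\to0$. The total duration is at most
$$C\sum_nr_n\le\frac C\kappa\sum_n\frac{r_n-r_{n+1}}{\omega(r_n)}\le\frac C\kappa\int_0^{r_0}\frac{dr}{\omega(r)}<\infty.\tag{4}$$
Set $\lambda=0$ afterwards. For two times at distance $\tau$ within turn $n$, concavity and monotonicity of $\omega$ give
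$$|\lambda(t)-\lambda(t')|\le C\kappa\,\omega(r_n)\min(1,\tau/r_n)\le C\kappa\,\omega(\tau).\tag{5}$$
Since $\lambda$ vanishes at the ends of each turn, twice this bound holds for all pairs of times.

Choose $\kappa$ so that the weights have modulus $\omega$ and stay as close to $w^0$ as required. Then choose $r_0$ so that (4) is less than 1. The trajectory reaches $s$ before time 1, where it merges with the constant trajectory. ∎

By Lemma 5(b), generic weights $w^0$ have no level edge. For these, no difference $z_i-z_j$ ever changes sign along a sufficiently close path. The flux rules of [CSZ16, KA26] then hold at all times, with the same fluxes. These rules do not prevent a trajectory from spiraling into a vortex. For constant weights, it is the conservation of $z$ that prevents it.

### 4.4 Collapse of an Open Set

**Theorem 2.** *Consider the unit-length field on any spherical mesh with any two poles, and let $\omega$ be a non-Osgood modulus. There are a path of positive weights with modulus $\omega$, a nonempty open set, and a time $t^*<1$ at which all trajectories starting in that set lie on one edge.*

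*Proof.* Take weights with a level edge, by Lemma 5(c). Unfold its two triangles into the plane, with the edge on the line $y=0$ and its midpoint at the origin. If the vertical velocity below the edge is $V$, then above the edge it is $\rho V$, where
$$\rho=|\nabla_{\rm below}z|\,/\,|\nabla_{\rm above}z|.$$
At the chosen weights, $(V,\rho)=(0,\rho^*)$.

Raising $z$ at one end of the edge changes $V$ to first order. Raising it equally at both ends keeps $V=0$ and changes $\rho$ to first order, because one opposite vertex is higher and the other is lower. By Lemma 5(b), there is therefore a smooth family of weights realizing every pair $(V,\rho)$ near $(0,\rho^*)$.

For small $\kappa,\tau_0>0$, define
$$\varepsilon_n=\kappa\,\omega(\tau_n),\qquad\tau_{n+1}=\tau_n\sqrt{1-\varepsilon_n},\qquad y_n=\kappa\tau_n^2.$$
Cycle $n$ has four phases, each of duration $\tau_n$:

1. With $V=0$, move $\rho$ linearly from $\rho^*$ to $(1-\varepsilon_n)\rho^*$.
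2. With $\rho$ fixed, let $V$ be a tent function of integral $y_n$.
3. With $V=0$, move $\rho$ linearly back to $\rho^*$.
4. With $\rho$ fixed, let $V$ be a tent function of integral $-(1-\varepsilon_n)y_n$.

A point at height $y\in[-y_n,0]$ reaches $(1-\varepsilon_n)\rho^*(y+y_n)$ after phase 2. After phase 4 it is at height $(1-\varepsilon_n)y\in[-y_{n+1},0]$.

The function $V$ is $4\kappa$-Lipschitz, and $\tau\le\omega(\tau)/\omega(1)$ for $\tau\le1$. The function $\rho$ satisfies the analogue of (5). So for small $\kappa$ the weights have modulus $\omega$.

Since $\tau_n-\tau_{n+1}\ge\varepsilon_n\tau_n/2$, we have $\tau_n\to0$. As in (4), the total time satisfies $t^*\le\frac8\kappa\int_0^{\tau_0}d\tau/\omega(\tau)$. Keep the weights constant after $t^*$.

For small $\tau_0$ we have $t^*<1$, and unit-speed trajectories from the rectangle $(-y_0,y_0)\times(-y_0,0)$ stay in the two triangles until $t^*$. They are unique before $t^*$ by Theorem 1(i), since the weights are locally Lipschitz there. At time $t^*$ all their heights are zero. ∎

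## 5 Results on Accuracy

### 5.1 Sharp Bounds

Let $\|f\|_1$ be the supremum norm of $f$ plus its Lipschitz constant. For $1<\alpha\le2$, let $\|f\|_\alpha$ be $\|f\|_1$ plus the $(\alpha-1)$-Hölder constant of $\dot f$. Fix admissible weights $w^0$, and $\eta>0$ such that all weights at distance at most $\eta$ from $w^0$ are admissible. Define
$$W_\alpha=\{w:\|w-w^0\|_\alpha\le\eta\},$$
$$\Omega_\alpha(d)=\sup\{\operatorname{dist}(\Phi_{0,1}x,\Phi_{0,1}y):\ w\in W_\alpha,\ \operatorname{dist}(x,y)\le d\}.$$

**Theorem 3.** *On every spherical mesh with any two poles, as $d\to0$,*
$$\Omega_\alpha(d)\asymp\Big(\log\frac1d\Big)^{-2/(2-\alpha)}\quad(1\le\alpha<2),\qquad\qquad\Omega_2(d)\asymp\sqrt d.$$

An *$N$-sample method* receives a point $x$, reads the exact vector $w(t)$ at no more than $N$ times, and outputs an estimate of $\Phi_{0,1}x$. It knows the mesh, the poles and the class $W_\alpha$. It may be adaptive and randomized, and its computation is unlimited. One example is the *switched flow*, which follows the weights $w(\lfloor Nt\rfloor/N)$ using the advection algorithm of [KA26].

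**Theorem 4.** *Fix a spherical mesh, two poles and $1\le\alpha<2$. For all large $N$:*

*(i) For every $N$-sample method there are $w\in W_\alpha$ and $x$ for which its error is at least $c(\log N)^{-2/(2-\alpha)}$ with probability at least $1/3$.*

*(ii) The switched flow has error at most $C(\log N)^{-2/(2-\alpha)}$ for all $w\in W_\alpha$ and all $x$.*

### 5.2 Crossing Times near a Pole

Suppose a trajectory near $s$ crosses spoke $j$ at time $t_j$, where $j$ now runs through consecutive integers. By (2), its coordinate on that spoke is
$$\int_{t_{j-1}}^{t_j}B_{j-1}\,dt=\int_{t_j}^{t_{j+1}}A_j\,dt.\tag{6}$$
Thus two consecutive crossing times determine the next. Let $\xi_j$ be an infinitesimal variation of $t_j$. Differentiating (6) gives
$$A_j(t_{j+1})(\xi_{j+1}-\xi_j)=B_{j-1}(t_{j-1})(\xi_j-\xi_{j-1})+q_j\xi_j,\tag{7}$$
where
$$q_j=\big[B_{j-1}(t_j)-B_{j-1}(t_{j-1})\big]-\big[A_j(t_{j+1})-A_j(t_j)\big].$$
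Put $P_j=F_j(t_j)(\xi_{j+1}-\xi_j)$. For constant weights, $P_j$ is the variation of the level. A *step* is the linear map $(\xi_j,P_{j-1})\mapsto(\xi_{j+1},P_j)$.

**Lemma 7 (one turn).** *Consider $m$ consecutive steps, and suppose that at all crossing times involved, $z$ is within $\nu$ of a fixed $\bar z$. Each step has diagonal entries $1+O(\nu)$, upper right entry $O(1)$ and lower left entry $O(\nu)$. The product of the steps is*
$$\begin{pmatrix}1+O(\nu)&S_1+O(\nu)\\ \sigma+O(\nu^2)&1+O(\nu)\end{pmatrix},\qquad S_1=\sum_j\frac1{F_j},\qquad\sigma=\sum_jh_jq_j,$$
*where $F_j$ and $h_j$ are evaluated at $\bar z$.*

At distance $r$ from the pole, the largest possible $\sigma$ turns out to have order $r^\alpha$. Each turn then expands by $1+\Theta(r^{\alpha/2})$, and there are $\Theta(1/r)$ turns. The next two lemmas make this precise.

**Lemma 8 (upper bound).** *Let $1\le\alpha\le2$ and $w\in W_\alpha$. Along trajectories of $w$, or of its switched flows, the distance to each pole changes by at most a factor $C$. For small $r$, every map $\Phi_{t,t'}$ is locally Lipschitz at points farther than $r$ from the poles, with constant*
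$$L(r)=Cr^{-\alpha/2}\exp\big(Cr^{\alpha/2-1}\big).$$

Fix $\kappa>0$ such that, in the family of Lemma 5(a), $\|\lambda\|_\alpha\le2\kappa$ implies $w\in W_\alpha$.

**Lemma 9 (amplifier).** *Let $1\le\alpha<2$ and $K>0$. For every small $r$ there are*

- *a time $t_0\in[\frac12,\frac34]$, and a function $\lambda$ vanishing on $[0,t_0]$ with $\|\lambda\|_\alpha\le\kappa$;*
- *a trajectory $p$ that crosses spoke 0 at time $t_0$ on the level $h^0=r$;*
- *a number $\gamma$ with $0<\gamma\le\exp(-cr^{\alpha/2-1})$,*

*with the following property. If a trajectory $\tilde p$ crosses spoke 0 on a level $h^0=r\pm\gamma$, at a time within $K\gamma$ of $t_0$, then $\operatorname{dist}(p(1),\tilde p(1))\ge cr$.*

### 5.3 Continuity of the Flow (Proof of Theorem 3)

*Upper bounds.* Let $\operatorname{dist}(x,y)\le d\le r$. If $x$ is within $3r$ of a pole, then both images are within $Cr$ of it. Otherwise a shortest path from $x$ to $y$ stays farther than $r$ from the poles. Lemma 8 therefore gives
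$$\Omega_\alpha(d)\le\max\big(Cr,\ L(r)\,d\big).\tag{8}$$
For $\alpha=2$, take $r=\sqrt d$. For $\alpha<2$, take $r=C'(\log1/d)^{-2/(2-\alpha)}$ with $C'$ large. Then $L(r)d\le Cr^{-\alpha/2}\sqrt d\le r$ for small $d$.

*Lower bound for $\alpha=2$.* Use constant weights, for which the level $h=r$ has period $S_1r$. The points of spoke 0 on the levels $1/(S_1n)$ and $1/(S_1(n+\frac12))$ are $O(n^{-2})$ apart. At time 1 the first has returned to the spoke, and the second is half a period away from it. Their distance is then at least $c/n$. Take $n\asymp d^{-1/2}$.

*Lower bound for $\alpha<2$.* In Lemma 9, let $\tilde p$ cross spoke 0 at time $t_0$ on the level $r+\gamma$. The weights are constant before $t_0$. The upper bound for $\alpha=2$, applied to $\Phi_{t_0,0}$, gives $\operatorname{dist}(p(0),\tilde p(0))\le C\sqrt\gamma$. This is at most $d$ if $r=c'(\log1/d)^{-2/(2-\alpha)}$ with $c'$ small. Hence $\Omega_\alpha(d)\ge cr$. ∎

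### 5.4 Cost of Advection (Proof of Theorem 4)

*Proof of (i).* We hide a small change of the weights between the samples and then amplify it. Use Lemma 9 with $r=c'(\log N)^{-2/(2-\alpha)}$, where $c'$ is so small that $\gamma\le N^{-4}$. The constant $K$ is specified below. Let $x=p(0)$.

During its last turn before $t_0$, the trajectory $p$ crosses a triangle $j$ with $k_j\ne k_{j+1}$. Divide the middle third of this crossing into $4N$ open time slots of length $\tau\asymp r/N$. When the method runs on the weights of Lemma 9, some slot is sampled with probability at most $1/4$.

Form a second input by adding to $\lambda$ a smooth nonnegative bump of fixed shape and height $\beta$ in that slot. For $0\le\beta\le c\tau^2$, the bump has $\alpha$-norm at most $\kappa$, so this input also lies in $W_\alpha$. During the slot the point stays in triangle $j$, and by (2) its value of $h^0$ changes at the rate
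$$F_j\left(\frac1{1+\lambda k_{j+1}}-\frac1{1+\lambda k_j}\right).$$
The total change of level therefore has magnitude $\asymp\beta\tau$. The position changes by $O(\beta\tau)$, and so does the time of the next crossing of spoke 0. This time shift is thus at most $K$ times the change of level, with $K$ independent of $r$ and $N$.

For large $N$ we have $\gamma\le c\tau^3$. By continuity, we can choose $\beta$ so that the level changes by exactly $\pm\gamma$. By Lemma 9, the correct answers for the two inputs are then at least $cr$ apart.

Run the method on both inputs with the same random choices. With probability at least $3/4$ it misses the slot and returns the same point on both. That point is at least $cr/2$ from one of the two answers. So on one of the inputs, the error is at least $cr/2$ with probability at least $3/8$. ∎

*Proof of (ii).* Let $\tilde p$ be the switched trajectory starting at $x$. If it comes within $r$ of a pole, then Lemma 8 puts both $\tilde p(1)$ and $\Phi_{0,1}x$ within $Cr$ of that pole.

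Otherwise, consider the curve $\Gamma(t)=\Phi_{t,1}(\tilde p(t))$, which joins $\Phi_{0,1}x$ to $\tilde p(1)$. For small $\tau>0$, Lemma 8 gives
$$\operatorname{dist}(\Gamma(t+\tau),\Gamma(t))\le L(r)\operatorname{dist}\big(\tilde p(t+\tau),\Phi_{t,t+\tau}(\tilde p(t))\big).$$
In particular, $\Gamma$ is Lipschitz.

At almost every time, $\tilde p(t)$ lies inside a triangle, or inside an edge that is level for the switched weights. In the second case the two switched vectors agree. In both cases the true field is within $C/N$ of the velocity of $\tilde p$ on a whole neighborhood of $\tilde p(t)$, after unfolding. So $\Gamma$ has speed at most $CL(r)/N$ almost everywhere.

The error is therefore at most $C\max(r,L(r)/N)$. Choose $r$ as after (8), with $d=1/N$. ∎

## 6 Conclusion

The Tutte-like theorem for flows extends to time-dependent weights exactly up to Osgood's condition, on every spherical mesh. Efficient advection stops earlier. For each $1\le\alpha<2$, no method has a worst-case error that decays polynomially in the number of samples. At $\alpha=2$, the proof of Theorem 4(ii) gives error $O(N^{-1/2})$. This suggests using weight paths with a Lipschitz derivative, such as $C^1$ splines, and controlling their second derivatives.

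Our bounds are asymptotic and worst-case, and we have not tracked their dependence on the mesh. The examples for Theorems 3 and 4 are tuned to the scale in question and act near a pole. By Lemma 8, this location is unavoidable. We leave open the optimal sampling error at $\alpha=2$, and the regularity at which a whole neighborhood of a pole can collapse to a point.

## A Proofs of Lemmas

**Proof of Lemma 1.** The maximum principle gives $|z|\le1$. The graph $G-\{s,s'\}$ is connected and contains neighbors of both poles, so the inequality is strict on it.

Fix $\zeta\in(-1,1)$. By the maximum principle, the vertex sets $H^+=\{z>\zeta\}$ and $H^-=\{z<\zeta\}$ induce connected subgraphs. Call a vertex of value $\zeta$ *active* if it has a neighbor of a different value. By harmonicity, it then has neighbors in both $H^+$ and $H^-$.

Suppose a vertex of value $\zeta$ is inactive. Take three internally disjoint paths from it to $s$, and the first active vertex on each. These three vertices are adjacent to $H^+$, to $H^-$, and to the union of the preceding parts of the paths. This gives a $K_{3,3}$ minor, contradicting planarity. So every vertex of value $\zeta$ is active. If three of them formed a triangle, adding a vertex inside it would again give a $K_{3,3}$ minor in a planar graph.

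Finally, suppose the higher neighbors of a vertex $x$ of value $\zeta$ do not form an interval. Then some cycle in $H^+\cup\{x\}$ separates two neighbors of $x$ outside $H^+$. Each of these lies in $H^-$ or is adjacent to it, so they are joined by a path avoiding the cycle. This is impossible. The same argument applies to the lower neighbors. ∎

**Proof of Lemma 2.** By Lemma 1, the level set of $z^*$ near $x$ consists of two rays, which separate a higher side from a lower side. Choose a ray $R_+$ on the higher side and a ray $R_-$ on the lower side, each interior to a triangle. These four rays and the edges through $x$ cut a neighborhood $U$ into sectors of angle less than $\pi$.

Map the rays, in cyclic order, to rays in the plane. Send the level rays to the horizontal half-axes and $R_\pm$ to the vertical ones, and scale so that the second coordinate is $z^*-z^*(x)$. Extending linearly on sectors gives a bi-Lipschitz homeomorphism $(\varphi,\,z^*-z^*(x))$.

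Its Jacobians all have the same sign. After possibly replacing $\varphi$ by $-\varphi$, we thus have $u\cdot\nabla\varphi>0$ on every sector. This persists for $z$ near $z^*$. A trajectory spends zero time at $x$. At almost every time that it spends on a ray, it moves along that ray, so either adjacent sector computes its derivative. This proves (a).

For (b), we construct a function $\theta$ on $U^+$ with $u\cdot\nabla\theta=1$, one sector at a time from $R_-$ to $R_+$. On the first sector, we also require $\theta=0$ on $R_-$. To pass to the next sector, unfold the two, and let $y$ be the signed distance to the line of their common ray. If $u,u'$ are the old and new field vectors, continue $\theta$ as $\theta+\chi y$, where
$$\chi=\frac{(u-u')\cdot\nabla\theta}{u'\cdot\nabla y}.$$
There are three cases.

- If the ray is interior to a triangle, then $u=u'$ and we take $\chi=0$.
- If it lies on an edge $(i,j)$ that is not level for $z^*$, the denominator is nonzero.
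- If the edge is level for $z^*$, the denominator is $z_j-z_i$ times a nonvanishing smooth function. The numerator vanishes whenever $z_i=z_j$, because the two unit vectors then agree. So the quotient extends smoothly.

Thus $\Psi_z=(\theta,\,z-z(x))$ is smooth in $z$ and sends the field to $(1,0)$. In the coordinates $(\varphi,z^*-z^*(x))$, the map $\Psi_{z^*}$ preserves the second coordinate and has $\partial\theta/\partial\varphi\ge c$. Hence it is bi-Lipschitz. This remains true, uniformly, for $z$ near $z^*$. The half $U^-$ is treated in the same way. ∎

**Proof of Lemma 3.** For constant weights, the chart $(\varphi,z^*)$ shows that the level sets other than the poles are unions of closed polygons, coherently directed by the field. So trajectories exist for constant and for piecewise-constant weights.

By the Arzelà–Ascoli theorem, both claims follow once we show this: if $w_n\to w$ uniformly and trajectories $p_n$ of $w_n$ converge uniformly to $p$, then $p$ is a trajectory of $w$.

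Inside triangles this is immediate. Near an open edge, after unfolding, $\dot p$ is almost everywhere a convex combination of the two adjacent vectors. At almost every time spent on the edge, its normal component vanishes. The normal components of the two vectors have the same sign, so the edge is then level and the vectors agree. Finally, the inequality of Lemma 2(a) passes to the limit, so visits to vertices other than the poles are isolated. ∎

**Proof of Lemma 4.** Suppose $D$ takes both the value zero and a positive value. For every small $\rho=2^{-n}$, there is an interval on whose interior $\rho/2<D<\rho$, and at whose ends $D$ takes these two values. These intervals have disjoint interiors. Let $\tau_\rho$ be their lengths.

Divide such an interval into at most $\tau_\rho/\rho+1$ pieces of length at most $\rho$. Applying (1) to each piece gives $\rho/2\le(\tau_\rho/\rho+1)\,2C\rho\,\omega(\rho)$. Hence
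$$\tau_\rho\ge\frac{\rho}{4C\omega(\rho)}-\rho.$$
Osgood's condition makes the sum over dyadic $\rho$ diverge, which is impossible in a bounded interval. ∎

**Proof of Lemma 5.** (a) Let $g_s=g_{s'}=0$ and $g_i=1$, and let $g$ be $w^0$-harmonic at all other vertices. Then $h=h^0+\lambda g$ satisfies the boundary conditions and every equation except the one at $i$. That equation is
$$w_{si}h_i=\sum_{j\sim i,\ j\ne s}w^0_{ij}(h_j-h_i),$$
and it defines $w_{si}$ smoothly for small $\lambda$.

The function $h^0-h^0_ig$ vanishes at $s$ and $i$, equals 2 at $s'$, and is harmonic elsewhere. Since $G-\{s,i\}$ is connected, it is positive on that graph. So $k$ is strictly larger at $i$ than at the other neighbors of $s$.

(b) Let $\mathbf L$ be the invertible Laplacian block on the non-pole vertices. Differentiating the equations gives
$$\mathbf L\dot z=-\sum_{(i,j)}\dot w_{ij}(z_i-z_j)(\mathbf 1_i-\mathbf 1_j),$$
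restricted to those vertices. By Lemma 1, each of them has a strictly ascending path to $s$. Hence the vectors $\mathbf 1_i-\mathbf 1_j$ of the non-level edges span the whole space.

(c) Given a simple path from $s$ to $s'$, put weight 1 on its edges and let all other weights tend to zero. Along the path, $z$ tends to the linear interpolant, so it is eventually strictly decreasing.

Let $i\ne s'$ be a neighbor of $s$. Deleting the edge $(s,i)$ leaves a 2-connected graph, which contains a simple path from $s$ to $s'$ through $i$. The predecessor $j$ of $i$ on this path is not a pole. Since $G-\{s,i\}$ is connected, $G$ also contains a simple path $s,i,j,\dots,s'$. So $z_i-z_j$ takes both signs on the connected set of positive weights, and it must vanish somewhere. ∎

**Proof of Lemma 6.** Solve (2) with the coefficients evaluated at $\lambda=\varepsilon\ell(p)$. In each triangle, this is a smooth autonomous equation away from $s$. Since $A_j$ and $B_j$ lie between positive constants, the solution crosses each triangle in time $\asymp r$, at distance $\asymp r$ from $s$.

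Define $\lambda(t)=\varepsilon\ell(p(t))$. It is constant for a time $c_0r$ on either side of each crossing, because $\ell$ is constant near the spokes. The derivative bounds follow from the chain rule and $|\nabla^i\ell|\le Cr^{-i}$.

Let $E(t)=h^0(p)\,(1+\lambda k(p))$. The field is tangent to the current level set, so $\dot E=\dot\lambda\,h^0(p)k(p)$. Therefore
$$d\log E=\frac{k\,d\lambda}{1+\lambda k}.$$
Since $\lambda=0$ at both ends of the turn, integration gives (3). ∎

**Proof of Lemma 7.** We have $q_j=O(\nu)$. Multiply (7) by $h_j$ and use (2). With $h_j$ and $F_j$ evaluated at $\bar z$, this gives
$$P_j=(1+O(\nu))P_{j-1}+(h_jq_j+O(\nu^2))\xi_j,\qquad\xi_{j+1}=\xi_j+(1/F_j+O(\nu))P_j.$$
The matrix of the step is therefore
$$\begin{pmatrix}1+O(\nu)&1/F_j+O(\nu)\\ h_jq_j+O(\nu^2)&1+O(\nu)\end{pmatrix}.$$
In a product of $m$ such matrices, the diagonal entries are $1+O(\nu)$. The upper right entries add, up to an error $O(\nu)$. The lower left entries add, up to an error $O(\nu^2)$. ∎

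**Proof of Lemma 8.** Reversing time amounts to reversing the orientation of the mesh, so we may assume $t\le t'$.

*Distance to the poles.* On all of $\mathcal M$ we have $h\asymp\operatorname{dist}(\cdot,s)$ and $|\partial_th|\le Ch$. Thus $E(t)=h(t)(p(t))$ satisfies $|\dot E|\le CE$. For a switched flow, $E$ is constant between switches and changes by a factor $1+O(1/N)$ at each switch. This proves the first claim for $s$, and $s'$ is symmetric.

*Points at distance at least a fixed $r_0$ from the poles.* The pairs $(p(t),z(t))$ stay in a compact set, which we cover by finitely many flow boxes. Then $[0,1]$ splits into a bounded number of intervals, during each of which two sufficiently close trajectories stay in one box.

While both lie in the same half of the box, (1) holds with $\omega(\tau)=C\tau$, as in the proof of Theorem 1. This gives $|\dot D|\le CD$. Once one trajectory is in $U^+$, Lemma 2(a) brings the other there within a time proportional to their distance. So their distance grows by a bounded factor in each box, and hence overall.

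*Points at distance $r<r_0$ from $s$.* Since $L$ is decreasing, it suffices to prove the bound $L(r)$ at such points. Extend $w$ slightly beyond $[0,1]$, constantly if $\alpha=1$ and affinely otherwise. At a time $t\in[t_j,t_{j+1}]$, the position is
$$(a,b)=\Big(\int_t^{t_{j+1}}A_j,\ \int_{t_j}^tB_j\Big).$$
So the position and the pair $(t_j,t_{j+1})$ determine each other by $C^1$ maps with bounded derivatives. Locally, $\Phi_{t,t'}$ is therefore continuous and made of finitely many $C^1$ pieces. Its Lipschitz constant is bounded by $C$ times the norm of a product of $O(1/r)$ steps.

Apply Lemma 7 to one turn, with $\bar z$ taken at its start and $\nu=O(r)$. We claim that $\sigma=O(r^\alpha)$. For $\alpha=1$ this is immediate. For $\alpha>1$, evaluate all coefficients, their time derivatives and $E$ at the start of the turn. Then $t_{j+1}-t_j=E/F_j+O(r^2)$, and Taylor's formula gives
$$h_jq_j=E\left(\frac{\dot B_{j-1}}{B_{j-1}}-\frac{\dot A_j}{A_j}\right)+O(r^\alpha).$$
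By (2), $\prod_jA_j=\prod_jB_j$ at all times. The main terms therefore sum to zero, which proves the claim.

In the coordinates $(\xi,\,r^{-\alpha/2}P)$, each turn now has matrix $I+O(r^{\alpha/2})$. The product over $O(1/r)$ turns has norm at most $\exp(Cr^{\alpha/2-1})$. Returning to the original coordinates, and including the fewer than $m$ remaining steps, costs a factor $Cr^{-\alpha/2}$. The pole $s'$ is again symmetric. ∎

**Proof of Lemma 9.**

*A periodic orbit.* Choose a smooth function $f$ that equals the constant $k_j-k_0$ near each value $k_j$. Then $\ell=-f\circ k$ is a profile. The integrand in (3) is a function of $k$ times $dk$, so $r'=r$. The turn of Lemma 6 can thus be repeated periodically.

Let $\tau_r\asymp r$ be its duration, and set $n=\lfloor1/(2\tau_r)\rfloor$ and $t_0=1-n\tau_r$. Perform $n$ turns on $[t_0,1]$, and let $\lambda=0$ at all other times. Interpolating the derivative bounds of Lemma 6 gives $\|\lambda\|_\alpha\le C\varepsilon r^{-\alpha}$. Take $\varepsilon=cr^\alpha$, so that this is at most $\kappa$.

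*The orbit is unstable.* At the crossing times in $[t_0,1]$, the values of $\lambda$ are $\lambda_j=-\varepsilon(k_j-k_0)$. Let primes denote derivatives in $\lambda$ at $\lambda=0$. Differentiating the identity in (2) gives
$$h_{j+1}B_j'-h_jA_j'=-F_j(k_{j+1}-k_j).$$
Apply Lemma 7 with $\bar z=z(w^0)$ and $\nu=O(\varepsilon)$. For every turn after the first, periodicity lets us shift the summation index, and
$$\sigma=\sum_j(h_{j+1}B_j'-h_jA_j')(\lambda_{j+1}-\lambda_j)+O(\varepsilon^2)=\varepsilon S_2+O(\varepsilon^2).$$
Here $S_2=\sum_jF_j(k_{j+1}-k_j)^2$, which is positive by Lemma 5(a).

In the coordinates $X=(\xi,P/\sqrt\varepsilon)$, every step is $I+O(\sqrt\varepsilon)$. All turns after the first have the same matrix,
$$J=I+\sqrt\varepsilon\begin{pmatrix}0&S_1\\S_2&0\end{pmatrix}+O(\varepsilon).$$
For small $\varepsilon$, its eigenvalues are real and equal $1\pm\sqrt{\varepsilon S_1S_2}+O(\varepsilon)$. Its eigenvectors tend to $(\sqrt{S_1},\pm\sqrt{S_2})$. The larger eigenvalue $\mu$ satisfies $\mu^n\ge\exp(cr^{\alpha/2-1})$, which tends to infinity as $r\to0$.

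*The linearization is exact.* Set $\gamma=c_1r\sqrt\varepsilon\,\mu^{-n}$, with $c_1$ small. The coefficients in (6) are constant within time $c_0r$ of each $t_j$. We may assume that these windows are disjoint. Consequently, whenever all $|\xi_j|\le c_0r$, the times $t_j+\xi_j$ satisfy (6) if and only if the $\xi_j$ satisfy (7).

For $\tilde p$, the initial data are $|\xi_0|\le K\gamma$ and $P_{-1}=\pm\gamma$, since the weights are constant up to its crossing of spoke 0. After the first turn, the solution of (7) with these data is
$$X=\pm\frac\gamma{\sqrt\varepsilon}\big((0,1)+O(\sqrt\varepsilon)\big).$$
Its components along both eigenvectors of $J$ have size $\asymp\gamma/\sqrt\varepsilon$. It follows that
$$|\xi_j|\le C\mu^n\gamma/\sqrt\varepsilon=Cc_1r\quad(-1\le j\le nm),\qquad\qquad|\xi_{nm}|\ge c\,c_1r.$$
Choose $c_1$ with $Cc_1\le c_0$. Then $t_j+\xi_j$ are the actual crossing times of $\tilde p$.

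At time $t_{nm}=1$, the point $p(1)$ lies on spoke 0. The trajectory $\tilde p$ crosses this spoke transversally at time $1+\xi_{nm}$, at distance $\asymp r$ from $s$, and it stays in one adjacent triangle between these two times. Hence $\operatorname{dist}(p(1),\tilde p(1))\ge cr$. ∎
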